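\documentclass[5p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the local Hamilton--Jacobi equation\\
for a model of system uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Murray and Palladino studied an agent who minimizes a discounted cost
averaged over a probability measure on the possible dynamics. Their main
theorem states that the value function is a viscosity solution of a
Hamilton--Jacobi equation on any ball where the agent knows the dynamics
exactly. This note gives a short, self-contained proof, for every positive
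discount rate and under their assumptions: uniformly bounded and uniformly
Lipschitz dynamics, a compact control set, and a continuous running cost
which is Lipschitz in the state. Each test function is absorbed into the
running cost by reward shaping, after which the equation reduces to a rule
about signs. No dynamic programming principle has to be established first,
and no optimal or nearly optimal control has to be chosen.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many methods of model-based reinforcement learning keep a probability
distribution over the possible dynamics and choose controls by minimizing
the expected cost. Murray and Palladino \cite{MP} formulated a continuous
time model of this procedure. Their main result \cite[Theorem 2.8]{MP} is
that, where the dynamics have been learned exactly, the averaged value
function solves the Hamilton--Jacobi equation of the true system, however
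uncertain the agent is elsewhere. Later work on finite horizon problems has
treated the dependence of the value on the distribution \cite{PPF}, and a
Hamilton--Jacobi equation posed in a Hilbert space \cite{APS}.

The argument in \cite{MP} proves a time shift formula and a local dynamic
programming principle, and leaves the passage to the equation to standard
techniques. Continuity of the value function is obtained separately, from
the existence of optimal relaxed controls, when the discount rate exceeds
the Lipschitz constant of the dynamics.

The standard techniques come in two forms. In \cite[Section III.2]{BCD} one
inserts a test function into the dynamic programming principle on $[0,h]$,
divides by $h$ and estimates the errors as $h\to0$. The proof by
contradiction in \cite[Section 10.3]{Evans} keeps $h$ fixed; it is the
simplest one we know, and the closest to ours. Both begin by proving the
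principle, and both then select a control which is optimal up to a small
multiple of $h$. In stochastic control, Bouchard and Touzi \cite{BT} showed
that a weak principle, stated for test functions, is enough. Bayraktar and
S\^irbu \cite{BS} avoid the principle altogether, using Perron's method and
a comparison theorem.

The proof given here starts from the observation that a value function
minus a test function is again a value function, for a different running
cost. This transformation is Carath\'eodory's method of equivalent problems
\cite{Car}, known in reinforcement learning as potential-based reward
shaping \cite{NHR}. In general the new cost would depend on the unknown
dynamics. If the test function is supported in the learned region, however,
one cost serves for almost all of them. It is therefore enough to treat the
test function \emph{zero}, for which the two viscosity inequalities
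contain no derivatives. They follow by reading off the signs of the two
terms in the cost of a single control.

In this paper we carry out that reduction. It dispenses with the
preliminary proof of the dynamic programming principle, the selection of
nearly optimal controls and the limit $h\to0$, and it requires neither
relaxed controls nor a comparison theorem. The tools that remain are
classical: in particular, the use of a constant control and of a strict
inequality which persists on a small ball is taken from the proof in
\cite{Evans}. Our contribution is the shorter route. For completeness we
close with the other theorem of \cite{MP}, on the dependence on the
learning time, which is independent of the main one.

\subsection{Model and Assumptions}

Let $U\subset\R^m$ be nonempty and compact, let $\cU$ be the set of
measurable maps $u:[0,\infty)\to U$, and fix a discount rate $\lambda>0$.
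The possible dynamics form a set $X$ of maps $f:\R^n\times U\to\R^n$, with
the topology of locally uniform convergence. The belief of the agent at
time $t$ is a Borel probability measure $\pi(t)$ on $X$. The standing
assumptions are those of \cite{MP}:
\begin{itemize}
\item[(H1)] There are $C,L>0$ such that each $f\in X$ satisfies $|f|\le C$
and
\[
|f(z,a)-f(z',a')|\le L\big(|z-z'|+|a-a'|\big).
\]
\item[(H2)] The running cost $J:\R^n\times U\to\R$ is continuous, and
$|J(z,a)-J(z',a)|\le L_J|z-z'|$ for some $L_J>0$.
\item[(H3)] The true dynamics $\tilde f$ belong to $X$.
\end{itemize}
Write $x^f(s)=x^f(s;y,u)$ for the unique solution of $\dot x=f(x,u)$,
$x(0)=y$. The value function is
\[
V(t,y)=\inf_{u\in\cU}\int_X\int_0^\infty
e^{-\lambda s}J(x^f(s),u(s))\,ds\,\pi(t)(df).
\]
\emph{Absolute local learning} holds at time $t$ on an open ball $B$ if
\begin{equation}\label{eq:learn}
f=\tilde f\ \text{ on }B\times U\quad\text{for $\pi(t)$-a.e. }f.
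\end{equation}

\subsection{Mathematical Preliminaries}

Denote by $\bar B(y,r)$ the closed ball with center $y$ and radius $r$. By
(H1), $x^f(s;y,u)\in\bar B(y,Cs)$, and Gr\"onwall's inequality gives
\begin{multline}\label{eq:gronwall}
|x^f(s;y,u)-x^{f'}(s;y',u)|\\
\le e^{Ls}\Big(|y-y'|+s\max_{\bar B(y,Cs)\times U}|f-f'|\Big).
\end{multline}

We will need to vary the running cost. Call $g:\R^n\times U\to\R$ a
\emph{cost} if it is continuous and $|g(z,a)|\le K(1+|z|)$ for some $K$.
With $t$ fixed, set
\begin{align*}
\cE_g(y,u)&=\int_X\int_0^\infty
e^{-\lambda s}g(x^f(s),u(s))\,ds\,\pi(t)(df),\\
V_g(y)&=\inf_{u\in\cU}\cE_g(y,u).
\end{align*}
For each $y$ the inner integral is bounded uniformly in $(f,u)$, and it is
continuous in $f$ by \eqref{eq:gronwall} and dominated convergence. Thus
$\cE_g$ and $V_g$ are well defined and finite. By (H2), $J$ is a cost, and
$V_J=V(t,\cdot)$.

Finally, put
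\[
H(y,p)=\min_{a\in U}\big(J(y,a)+p\cdot\tilde f(y,a)\big).
\]
As in \cite{BCD}, a continuous function $w$ is a \emph{viscosity solution}
of $\lambda w=H(y,\nabla w)$ in $B$ if, for every $y\in B$ and every $C^1$
function $\phi$ with $\phi(y)=w(y)$,
\begin{align*}
w\ge\phi\text{ near }y\ &\Longrightarrow\
\lambda w(y)\ge H(y,\nabla\phi(y)),\\
w\le\phi\text{ near }y\ &\Longrightarrow\
\lambda w(y)\le H(y,\nabla\phi(y)).
\end{align*}
Multiplying $\phi$ by a cutoff equal to $1$ near $y$, we may always assume
that $\phi\in C^1_c(B)$, extended by zero to $\R^n$.

\section{Properties of the model}

Throughout this section (H1)--(H3) hold and $t$ is fixed. We first check
continuity, by the usual estimate.

\begin{proposition}\label{prop:cont}
The function $V(t,\cdot)$ is uniformly continuous.
\end{proposition}

\begin{proof}
Let $\delta=|y-y'|$. Comparing the trajectories from $y$ and $y'$ with the
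same $f$ and $u$, by \eqref{eq:gronwall} and by $|f|\le C$, we get
\begin{multline*}
|V(t,y)-V(t,y')|\\
\le L_J\int_0^\infty e^{-\lambda s}
\min\{\delta e^{Ls},\,\delta+2Cs\}\,ds.
\end{multline*}
This tends to $0$ with $\delta$, by dominated convergence.
\end{proof}

Next we absorb a test function into the cost.

\begin{proposition}\label{prop:shape}
Assume \eqref{eq:learn} and let $\phi\in C^1_c(B)$. Then
\begin{equation}\label{eq:g}
g(z,a):=J(z,a)+\nabla\phi(z)\cdot\tilde f(z,a)-\lambda\phi(z)
\end{equation}
is a cost, and $V_g=V_J-\phi$.
\end{proposition}

\begin{proof}
Since $g-J$ is bounded and continuous, $g$ is a cost. Since $\nabla\phi$
vanishes outside $B$, for $\pi(t)$-a.e.\ $f$ we have
$\nabla\phi\cdot\tilde f=\nabla\phi\cdot f$ on all of $\R^n\times U$. For
such $f$, any $y$ and $u$, and a.e.\ $s$, it follows that
\[
e^{-\lambda s}(g-J)(x^f(s),u(s))
=\frac{d}{ds}\Big(e^{-\lambda s}\phi(x^f(s))\Big).
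\]
The right side has integral $-\phi(y)$ over $[0,\infty)$. Hence
$\cE_g(y,u)=\cE_J(y,u)-\phi(y)$ for every $u$.
\end{proof}

The last property is the rule about signs.

\begin{proposition}\label{prop:sign}
Assume \eqref{eq:learn}. Let $g$ be any cost and let $y\in B$.
\begin{itemize}
\item[$i)$] If $V_g\ge0$ near $y$ and $g(y,a)>0$ for all $a\in U$, then
$V_g(y)>0$.
\item[$ii)$] If $V_g\le0$ near $y$ and $g(y,a)<0$ for some $a\in U$, then
$V_g(y)<0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $h>0$ so small that $N:=\bar B(y,Ch)\subset B$. For any $u\in\cU$, the
true trajectory $\tilde x=x^{\tilde f}(\cdot\,;y,u)$ stays in $N$ up to
time $h$. By \eqref{eq:learn} and uniqueness, $x^f=\tilde x$ on $[0,h]$ for
$\pi(t)$-a.e.\ $f$. Splitting the time integral at $h$ therefore gives
\begin{multline}\label{eq:split}
\cE_g(y,u)=\int_0^h e^{-\lambda s}g(\tilde x(s),u(s))\,ds\\
+e^{-\lambda h}\,\cE_g\big(\tilde x(h),u(h+\cdot)\big).
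\end{multline}

$i)$ As $U$ is compact, we can fix $h,\theta>0$ such that $V_g\ge0$ on $N$
and $g\ge\theta$ on $N\times U$. For every $u$, the first term on the right
of \eqref{eq:split} is at least $\theta he^{-\lambda h}$ and the second is
nonnegative. So $V_g(y)\ge\theta he^{-\lambda h}>0$.

$ii)$ Fix $h$ such that $V_g\le0$ and $g(\cdot,a)<0$ on $N$, and let $u=a$
on $[0,h)$. The first term on the right of \eqref{eq:split} is then a fixed
negative number. The infimum of the second over the remaining part of $u$
is $e^{-\lambda h}V_g(\tilde x(h))\le0$. So $V_g(y)<0$.
\end{proof}

\section*{Differential relations for the value function}

We can now prove the main theorem, \cite[Theorem 2.8]{MP}.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and $\lambda>0$, and suppose that $\pi(t)$ satisfies
\eqref{eq:learn} on an open ball $B$. Then $V(t,\cdot)$ is a viscosity
solution in $B$ of
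\[
\lambda V(t,y)=\min_{a\in U}
\big(J(y,a)+\nabla V(t,y)\cdot\tilde f(y,a)\big).
\]
\end{theorem}

\begin{proof}
Continuity is Proposition \ref{prop:cont}. Let $y\in B$ and
$\phi\in C^1_c(B)$ with $\phi(y)=V(t,y)$, and define $g$ by \eqref{eq:g},
so that
\[
\min_{a\in U}g(y,a)=H(y,\nabla\phi(y))-\lambda V(t,y).
\]
By Proposition \ref{prop:shape}, $V_g=V(t,\cdot)-\phi$, and in particular
$V_g(y)=0$. If $V(t,\cdot)\ge\phi$ near $y$, Proposition \ref{prop:sign},
$i)$, shows that the minimum cannot be positive. If $V(t,\cdot)\le\phi$
near $y$, part $ii)$ shows that it cannot be negative.
\end{proof}

\textbf{Remark:} The elementary identity \eqref{eq:split} is also what
underlies dynamic programming, and the proof of $ii)$ contains the easy
half of that principle for one constant control. The full principle
\cite[Proposition 2.7]{MP} was not needed, but it can be recovered at once.
Take $g=J$ in \eqref{eq:split} and minimize, first over $u(h+\cdot)$ and
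then over $u|_{[0,h)}$, to obtain
\begin{multline*}
V(t,y)=\inf_{u\in\cU}\Big\{\int_0^h e^{-\lambda s}J(\tilde x(s),u(s))\,ds\\
+e^{-\lambda h}V(t,\tilde x(h))\Big\}.
\end{multline*}
Under \eqref{eq:learn}, this is valid whenever all true trajectories from
$y$ stay in $B$ up to time $h$. If $B$ has center $y$ and radius
$\varepsilon$, it suffices that $h\sup|\tilde f|<\varepsilon$. (The bound
on $h$ in \cite{MP} is printed as a product of $\varepsilon$ and the
maximal speed; we read it as their quotient.)

\vspace{0.1in}

We turn to the dependence on $t$, which is the subject of
\cite[Theorem 2.10]{MP}. Relaxed controls enter here because they appear in
the statement. Let $\cR$ be the set of measurable maps $\sigma$ from
$[0,\infty)$ to the probability measures on $U$, identified when equal
a.e. Dynamics and costs are extended to $\cR$ by the convention
$\psi(\cdot,\sigma(s))=\int_U\psi(\cdot,a)\,\sigma(s)(da)$. We give $\cR$
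the weakest topology for which
$\sigma\mapsto\int_0^\infty\psi(s,\sigma(s))\,ds$ is continuous for every
$\psi\in L^1([0,\infty);C^0(U))$. Then $\cR$ is compact and metrizable, and
$\cU$ is dense in $\cR$. These facts are proved for a bounded time interval
in \cite[Chapter IV]{Warga}, and the substitution $s\mapsto e^{-s}$
transfers them to the half-line. As in \cite{MP}, we now take $X$ to be
compact. By (H1) and the Arzel\`a--Ascoli theorem, this only amounts to
replacing $X$ by its closure.

\begin{definition}
For a lower semicontinuous $w:[0,\infty)\to\R$, let $\hat\partial_t w(t)$
consist of those $\xi\in\R$ for which
\[
\liminf_{s\to t}\frac{w(s)-w(t)-\xi(s-t)}{|s-t|}\ge0.
\]
\end{definition}

\begin{theorem}\label{thm:time}
Assume (H1)--(H2) and $\lambda>0$. Suppose that
$t\mapsto\int_Xc\,d\pi(t)$ is lower semicontinuous for every $c\in C^0(X)$.
Fix $y\in\R^n$ and, for $\sigma\in\cR$, set
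\[
G(t,\sigma)=\int_X\int_0^\infty
e^{-\lambda s}J(x^f(s),\sigma(s))\,ds\,\pi(t)(df).
\]
Then $G$ and $V(\cdot,y)$ are continuous, and
$V(t,y)=\min_{\sigma\in\cR}G(t,\sigma)$. For each $t$ and each minimizer
$\sigma^*$ at time $t$,
\[
\hat\partial_tV(t,y)\subseteq\hat\partial_tG(t,\sigma^*).
\]
\end{theorem}

\begin{proof}
Let $I(f,\sigma)$ denote the inner integral. We claim that $I$ is
continuous on $X\times\cR$. Let $(f_k,\sigma_k)\to(f,\sigma)$, with
trajectories $x_k$ and $x$ starting at $y$. Then
\begin{multline*}
|x_k(s)-x(s)|\le L\int_0^s|x_k-x|\,d\tau\\
+\Big|\int_0^s\big(f_k(x,\sigma_k)-f(x,\sigma)\big)\,d\tau\Big|.
\end{multline*}
The last term tends to $0$, because $f_k\to f$ locally uniformly and
$\sigma_k\to\sigma$. Since $|x_k(s)-x(s)|\le2Cs$, Fatou's lemma shows that
$D=\limsup_k|x_k-x|$ satisfies $D(s)\le L\int_0^sD\,d\tau$. Thus $D=0$ by
Gr\"onwall's inequality. The claim follows from
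\begin{multline*}
|I(f_k,\sigma_k)-I(f,\sigma)|
\le L_J\int_0^\infty e^{-\lambda s}|x_k-x|\,ds\\
+\Big|\int_0^\infty e^{-\lambda s}
\big(J(x,\sigma_k)-J(x,\sigma)\big)\,ds\Big|,
\end{multline*}
where the first term tends to $0$ by dominated convergence, and the second
because $\sigma_k\to\sigma$.

The hypothesis on $\pi$, applied to $c=\pm I(\cdot,\sigma)$, shows that $G$
is continuous in $t$. Since $I$ is uniformly continuous on the compact set
$X\times\cR$, $G$ is also continuous in $\sigma$, uniformly in $t$. So $G$
is jointly continuous. By the density of $\cU$ and the compactness of
$\cR$, we have $V(t,y)=\min_\sigma G(t,\sigma)$, and this is continuous in
$t$. The inclusion now follows, as in \cite{MP}, from the inequality
\[
G(s,\sigma^*)-G(t,\sigma^*)\ge V(s,y)-V(t,y).\qedhere
\]
\end{proof}

\textbf{Remark:} The condition $\lambda>L$, which is assumed in
\cite[Theorem 2.10]{MP}, is not needed. The bound $|f|\le C$ already limits
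the separation of two trajectories to linear growth, and any positive
discount rate makes this integrable.

\section*{Conclusion}

Under (H1)--(H3) and absolute local learning, the Hamilton--Jacobi equation
of \cite{MP} follows from continuity and two facts. Subtracting a test
function supported in the learned ball only changes the running cost. A
value function of one sign near a point of that ball cannot vanish at the
point if the smallest running cost there has strictly the same sign. The
first fact is the chain rule, and the second comes from splitting one
integral in two.

\begin{thebibliography}{10}

\bibitem{MP}
R.~Murray, M.~Palladino, A model for system uncertainty in reinforcement
learning, Systems \& Control Letters 122 (2018) 24--31. Statement numbers
refer to arXiv:1802.07668.

\bibitem{PPF}
A.~Pesare, M.~Palladino, M.~Falcone, Convergence of the value function in
optimal control problems with unknown dynamics, arXiv:2105.13708 (2021).

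\bibitem{APS}
M.~S. Aronna, M.~Palladino, O.~Sierra, Dynamic programming principle and
Hamilton--Jacobi--Bellman equation for optimal control problems with
uncertainty, arXiv:2407.13045 (2024).

\bibitem{BCD}
M.~Bardi, I.~Capuzzo-Dolcetta, Optimal Control and Viscosity Solutions of
Hamilton--Jacobi--Bellman Equations, Birkh\"auser, 1997.

\bibitem{Evans}
L.~C. Evans, Partial Differential Equations, 2nd ed., American Mathematical
Society, 2010.

\bibitem{BT}
B.~Bouchard, N.~Touzi, Weak dynamic programming principle for viscosity
solutions, SIAM Journal on Control and Optimization 49 (2011) 948--962.

\bibitem{BS}
E.~Bayraktar, M.~S\^irbu, Stochastic Perron's method for
Hamilton--Jacobi--Bellman equations, SIAM Journal on Control and
Optimization 51 (2013) 4274--4294.

\bibitem{Car}
C.~Carath\'eodory, Variationsrechnung und partielle Differentialgleichungen
erster Ordnung, Teubner, 1935.

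\bibitem{NHR}
A.~Y. Ng, D.~Harada, S.~Russell, Policy invariance under reward
transformations: theory and application to reward shaping, in: Proceedings
of the 16th International Conference on Machine Learning, 1999,
pp.~278--287.

\bibitem{Warga}
J.~Warga, Optimal Control of Differential and Functional Equations,
Academic Press, 1972.

\end{thebibliography}

\end{document}
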